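# Sharp Horizon-Free Error Bounds for the Model-based Bootstrap in Tabular Offline Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline policy evaluation (OPE) can support a deployment decision only if the error of the estimated value is quantified. Wang, Li, Wu and Jing (2026) proved that the model-based bootstrap consistently estimates the distribution of this error when a tabular Markov decision process (MDP) is held fixed and the number $n$ of trajectories grows. We prove a finite-sample bound for the same procedure. Consider horizon $H$, $S$ states and $A$ actions, and let $m$ be the smallest expected number of visits to a reachable state–action pair at any one step. We require only $m\ge128\log(2HSA)$. Under bounded distribution shift and a nondegenerate variance, the Kolmogorov error of the bootstrap and the coverage error of its intervals are at most of order $n^{-1/2}+m^{-1}$, up to a power of the logarithm of this quantity. There is no further dependence on $H$, $S$ or $A$. Neither term can be removed, and the procedure can fail if $m$ is a small multiple of $\log H$ or $\log S$. The theory also covers unknown behavior policies, trajectory fragments and incomplete overlap. For on-policy Monte Carlo evaluation we obtain the rate $n^{-1/2}$ with no logarithmic factor.

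*Keywords*: Berry–Esseen bound, bootstrap, coverage error, Markov decision process, martingale, offline policy evaluation.

## 1 Introduction

In offline reinforcement learning, the value of a target policy must be estimated from data logged under other policies. In a tabular, time-inhomogeneous MDP, the standard estimate is the Plug-in estimate, which evaluates the target policy in the empirical MDP. That model has $HSA$ transition laws, and each may be supported by only a few observations. A useful theory of inference should therefore say how much data is needed as the model grows.

Bootstrap intervals for OPE were studied by Hanna et al. (2017) and Kostrikov and Nachum (2020), and Hao et al. (2021) proved consistency of episode resampling. Our starting point is Wang et al. (2026), who regenerate the data from the empirical MDP. Their Theorems 3.1 and 3.2 establish distributional consistency for the on-policy Monte Carlo (MC) and off-policy Plug-in estimators. These theorems concern complete i.i.d. trajectories from a fixed MDP and give no rate. Su et al. (2026) proved consistency of a model-based bootstrap for a fixed time-homogeneous controlled chain. They allow dependence between episodes, which we do not, and they also give no rate. Bootstrap rates are known for other problems, including fixed ergodic Markov chains (Horowitz, 2003; Bertail and Clémençon, 2006) and linear stochastic approximation (Samsonov et al., 2024).

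Finite-sample work on the Plug-in estimator has concentrated on the size of its error. Yin and Wang (2020), building on Xie et al. (2019), obtained an asymptotically efficient mean squared error bound under a sample size condition linear in $H$. Ren et al. (2021) proved a nearly horizon-free deviation bound for time-homogeneous MDPs. These results do not approximate the error distribution.

Our contributions are as follows.

1. We bound the Kolmogorov and coverage errors of the model-based bootstrap in finite samples. The size of the model enters the sample size condition only through $\log(HSA)$, and no mixing assumption is made. To our knowledge, these are the first rates for this procedure and the first validity results for it in growing MDPs.
2. We prove the same bounds for an estimated behavior policy and for independent fragments logged under different, possibly history-dependent, policies. We also quantify the cost of incomplete overlap, a direction left open by Wang et al. (2026).
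3. We show that the rate $n^{-1/2}+m^{-1}$ is sharp up to logarithms, and that the requirement $m\gtrsim\log(HS)$ is sharp up to a constant.

The proofs rest on two tools. The first compares expectations in the empirical MDP with averages of independent target trajectories (Lemma A.1). It uses the fictitious-estimator device of Xie et al. (2019) and Yin and Wang (2020). The second is a martingale Berry–Esseen lemma (Lemma A.4), which adapts the smoothing method of Bolthausen (1982). General martingale bounds lose a square root when the conditional variance is random (Mourrat, 2013; Fan, 2019), and would give only $n^{-1/4}$ here. We avoid this loss by controlling the remaining variance on every dyadic scale.

Section 2 fixes the setting, Section 3 states the upper bounds, and Section 4 gives the lower bounds. Section 5 concludes, and the Appendix contains the proofs.

## 2 Preliminaries

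Consider an MDP with $S$ states, $A$ actions, steps $h=0,\dots,H-1$ and known initial law $d_0$. We call $x=(h,s,a)$ a *cell*. A visit to $x$ produces an *outcome* $y=(r,s')$ with law $P_x$, where $r\in[0,1]$.

The Markov target policy $\pi$ has value functions $V_h(s)$ and $Q(x)$, return $G=\sum_hr_h$ and value $v=\mathbb E_\pi G$. We allow $\sum_a\pi_h(a\mid s)<1$, in which case the path stops with the remaining probability; only Corollary 3.2 needs this. Let $d(x)$ be the probability that $\pi$ visits $x$, and let $\mathcal X=\{x:d(x)>0\}$. For $x\in\mathcal X$, define the Bellman residual and its variance by
$$\zeta(x,y)=r+V_{h+1}(s')-Q(x),\qquad \sigma^2(x)=\int\zeta(x,y)^2P_x(dy).$$
Both are set to zero outside $\mathcal X$.

**Assumption 2.1 (Independent records).** The dataset $\mathcal D$ consists of $n$ independent records. At step $h$, record $i$ is either blank or contains a cell $x_h^i$ of step $h$ and an outcome $y_h^i$. Given the earlier part of the record and $x_h^i=x$, the outcome has law $P_x$.

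This assumption holds throughout. It includes complete trajectories, fragments and single transitions, and the records need not be identically distributed. Let $\mathcal F_h$ be generated by all data before step $h$ and by the cells and blanks of step $h$. Let $N(x)$ count the visits to $x$, and put $\bar n(x)=\mathbb EN(x)$.

**Offline policy evaluation.** The empirical MDP $\widehat{\mathcal M}$ uses the uniform law $\hat P_x$ on the outcomes recorded at $x$. As in Yin and Wang (2020), a path that reaches an unvisited cell ends with no further reward. The Plug-in estimate $\hat v$ is the value of $\pi$ in $\widehat{\mathcal M}$, and hats denote other quantities computed in that model. For on-policy trajectories, $\hat v_{\rm MC}$ is the average observed return.

**Goal.** We want to estimate the law $\mathbb G$ of $\hat v-v$ in Kolmogorov distance $\mathsf d_K$, and to construct intervals for $v$ with small coverage error.

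**Problem parameters.** For a function $g\ge0$ that vanishes outside $\mathcal X$ and on blanks, put
$$\|g\|_\pi=\max_{x\in\mathcal X}\mathbb E_\pi\Big[\sum_{t\ge h}g(x_t)\,\Big|\,x_h=x\Big],\qquad 
\|g\|_{\mathcal D}=\max_{i,h}\operatorname{ess\,sup}\mathbb E\Big[\sum_{t\ge h}g(x_t^i)\,\Big|\,\mathcal F_h\Big].$$
The noise levels along target paths and along records are measured by
$$R^2=\max\{\operatorname{ess\,sup}\zeta^2,\ \|\sigma^2\|_\pi\},\qquad R_\mu^2=\|\sigma^2\|_{\mathcal D}.$$
If $G\le G_{\max}$ almost surely, then $R\le G_{\max}$ by the law of total variance. We also put
$$\tau^2=\sum_{x\in\mathcal X}\frac{d(x)^2\sigma^2(x)}{\bar n(x)},\qquad 
\omega=\max_{x\in\mathcal X}\frac{d(x)}{\bar n(x)},\qquad 
T^2=\sum_{x\in\mathcal X}\frac{\sigma^2(x)}{\bar n(x)}.$$
For i.i.d. trajectories from a Markov behavior policy $\mu$ with visitation probabilities $d^\mu$, we have $\tau^2=\sigma_{\rm P}^2/n$ and $\omega=C/n$. Here $\sigma_{\rm P}^2$ is the asymptotic variance of the Plug-in estimator and $C=\max_{\mathcal X}d/d^\mu$.

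The letter $c$ denotes a positive absolute constant that may change from line to line.

## 3 Finite-Sample Theory of the Model-based Bootstrap

### 3.1 Resampling schemes and error bounds

A bootstrap dataset $\mathcal D^*$ is generated in one of three ways.

- **MB1 (known behavior policy).** Draw $n$ trajectories from $(\widehat{\mathcal M},\mu)$.
- **MB2 (estimated behavior policy).** Draw $n$ trajectories from $(\widehat{\mathcal M},\hat\mu)$, where $\hat\mu_h(a\mid s)$ is the empirical action frequency.
- **MB3 (general records).** At every cell $x$, draw $N(x)$ independent outcomes from $\hat P_x$.

MB1 and MB2 are the procedures of Wang et al. (2026). For these two, the data are i.i.d. complete trajectories from a Markov policy $\mu$. MB3 needs only Assumption 2.1. A star marks an estimate computed from $\mathcal D^*$, and bootstrap laws are exact conditional laws given $\mathcal D$.

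#### 3.1.1 On-policy bootstrap

Let $\mu=\pi$ and use MB1. Let $\Delta_{\rm MC}$ be the Kolmogorov distance between the law of $\hat v_{\rm MC}-v$ and the bootstrap law of $\hat v^*_{\rm MC}-\hat v$.

**Theorem 3.1 (On-policy rate).** Suppose that $\sigma_\pi^2=\operatorname{Var}_\pi G>0$. Put $\kappa=\mathbb E_\pi(G-v)^4/\sigma_\pi^4$ and $m=n\min_{\mathcal X}d$. Then
$$\mathbb E\Delta_{\rm MC}\le c\sqrt{\kappa/n}+2HSA\,e^{-m/8}.$$

**Remark 3.1.** Once $m\ge8\log(2HSAn)$, the bound depends on the MDP only through the kurtosis of the return.

#### 3.1.2 Off-policy bootstrap

Under MB3, let $m=\min_{\mathcal X}\bar n$. Under MB1 and MB2, take the minimum over all cells reachable by $\pi$ or $\mu$.

**Assumption 3.1 (Logarithmic coverage).** We have $m\ge128\log(2HSA)$ and $\tau>0$.

Let $\mathbb G^*$ be the bootstrap law of $\hat v^*-\hat v$, and let $\Delta=\mathsf d_K(\mathbb G^*,\mathbb G)$. With $\bar n^*(x)=\mathbb E[N^*(x)\mid\mathcal D]$, the empirical counterpart of $\tau^2$ is $\hat\tau^2=\sum_x\hat d(x)^2\hat\sigma^2(x)/\bar n^*(x)$, where $0/0=0$. Define
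$$\varepsilon_1=\frac R\tau\sqrt{\frac\omega m},\qquad 
\varepsilon_2=\frac{\omega(R+R_\mu+T)}\tau+\varepsilon_1^2,\qquad 
\varepsilon=\min\{\varepsilon_1,\varepsilon_2,1\},\qquad L=3+\log\frac1\varepsilon .$$

**Theorem 3.2 (Horizon-free bootstrap accuracy).** Under Assumption 3.1,
$$\mathsf d_K\big(\mathbb G,\mathcal N(0,\tau^2)\big)\le c\,\varepsilon L^2 .$$
For each of MB1, MB2 and MB3, with probability at least $1-c\varepsilon$,
$$\Big|\frac{\hat\tau^2}{\tau^2}-1\Big|\le c\,\varepsilon L^2
\qquad\text{and}\qquad
\sup_{t\in\mathbb R}\big|\mathbb P(\hat v^*-\hat v\le t\mid\mathcal D)-\mathbb P(\hat v-v\le t)\big|\le c\,\varepsilon L^3 .$$
In particular, $\mathbb E\Delta\le c\,\varepsilon L^3$.

Let $q_\alpha$ be the lower $\alpha$-quantile of $\mathbb G^*$. The interval of Wang et al. (2026) is $\mathrm{CI}(\delta)=[\hat v-q_{1-\delta/2},\ \hat v-q_{\delta/2}]$.

**Corollary 3.1 (Coverage error).** Under Assumption 3.1,
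$$\sup_{0<\delta<1}\big|\mathbb P(v\in\mathrm{CI}(\delta))-(1-\delta)\big|\le c\,\varepsilon L^3 .$$

**Remark 3.2.** For i.i.d. trajectories, $T^2\le m^{-2}\sum_x\bar n(x)\sigma^2(x)\le nR_\mu^2/m^2$. Hence
$$\varepsilon_1=\frac{\sqrt C\,R}{\sigma_{\rm P}\sqrt m},\qquad 
\varepsilon_2\le\frac{C(R+R_\mu)}{\sigma_{\rm P}\sqrt n}+\Big(\frac{CR_\mu}{\sigma_{\rm P}}+\frac{CR^2}{\sigma_{\rm P}^2}\Big)\frac1m .$$
If $C$, $R/\sigma_{\rm P}$ and $R_\mu/\sigma_{\rm P}$ are bounded, then
$$\varepsilon=O(n^{-1/2}+m^{-1}).$$
For a fixed MDP with $\sigma_{\rm P}>0$, this gives Theorem 3.2 of Wang et al. (2026) with the rate $n^{-1/2}\log^3n$. For a growing MDP with roughly uniform visitation, it gives $\varepsilon=O(n^{-1/2}+SA/n)$ as soon as $n\gtrsim SA\log(2HSA)$. The horizon may thus be exponentially large in $n/(SA)$.

**Remark 3.3.** The ratios in Remark 3.2 need not grow with $H$. Suppose that $|\zeta|\le b$ and $\sigma^2(x)\ge b_0^2$ on $\mathcal X$, and that $\pi$ does not stop early. Then $R,R_\mu\le b\sqrt H$ and $\sigma_{\rm P}\ge b_0\sqrt H$, so both ratios are at most $b/b_0$. If instead we know only that $G\le1$, then $\varepsilon\le\sqrt C/(\sigma_{\rm P}\sqrt m)$ for every horizon.

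### 3.2 Inference under limited overlap

Cells that are rarely or never logged can be tolerated if the target policy earns little through them. Fix any set $\mathcal K$ of cells. Let $\pi'$ follow $\pi$ but stop just before its first cell outside $\mathcal K$, and mark the quantities of $\pi'$ with primes.

**Corollary 3.2 (Limited overlap).** Use MB3, and suppose that $\pi'$ satisfies Assumption 3.1. Then the bootstrap for the original policy $\pi$ satisfies
$$\mathbb E\Delta\le c\Big(\varepsilon'L'^3+\sqrt{(v-v')/\tau'}\Big).$$

The procedure does not use $\mathcal K$, so the bound holds for the best choice of this set.

## 4 Sharpness Studies

### 4.1 Test environments

We use MB1 in the following two environments.

1. The **wide environment** has $H=A=1$, a uniform initial law on $S$ states, and Bernoulli$(1/2)$ rewards. Here $m=n/S$.
2. The **long environment** has one state and two actions. The behavior policy is uniform, and the target always takes the first action. The only reward is a Bernoulli$(1/2)$ reward at the last step. Here $m=n/2$.

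Both have $C\le2$ and $R,R_\mu\le\sigma_{\rm P}$, so they lie in the regime of Remark 3.2.

### 4.2 Lower bounds

**Theorem 4.1 (Sharpness).** There is an absolute constant $c$ for which the following statements hold.

1. Let $H=S=A=1$ with Bernoulli$(\theta)$ rewards, and let $n\ge c$. Every estimator $\widehat{\mathbb G}$ of the error distribution satisfies
$$\sup_{1/4\le\theta\le1/3}\mathbb E\,\mathsf d_K(\widehat{\mathbb G},\mathbb G)\ge\frac1{c\sqrt n}.$$
2. In the wide environment with $128\log(2S)\le m\le\sqrt n/c$, we have $\mathbb E\Delta\ge1/(cm)$.
3. We have $\Delta\to1$ in probability in the wide environment if $S\to\infty$ and $1\le m\le\frac15\log S$. The same holds in the long environment if $H\to\infty$ and $m\le\frac12\log H$.

**Remark 4.1.** Part 1 applies to every method, whereas parts 2 and 3 concern this bootstrap. Part 3 uses the convention for unvisited cells in Section 2. Some control of $R/\sigma_{\rm P}$ is also necessary. With one cell and Bernoulli$(1/n)$ rewards, $\mathbb G^*$ is a point mass at zero with probability tending to $1/e$, while $\mathbb G((-\infty,0))\to1/e$.

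## 5 Conclusions

The model-based bootstrap needs only logarithmically many visits per cell. Under bounded distribution shift and a nondegenerate variance, its worst-case error is $n^{-1/2}+m^{-1}$ up to logarithmic factors. The upper bounds extend to estimated behavior policies and to fragmentary data.

We do not claim that the powers of $L$, or the dependence on $C$ and the noise ratios, are optimal. The proofs use independence between records and separate estimates at each step. Adaptive logging and estimators that pool transitions across steps are not covered.

## Appendix: Proofs

Sums over cells run over $\mathcal X$. We write $\nu[g]=\sum_x\nu(x)g(x)$, and $\|\cdot\|_p$ is the $L^p$ norm. Martingales start at zero, and $\langle M\rangle$ is the predictable variation. Besides the classical Berry–Esseen, Doob and Efron–Stein inequalities, we use the following facts.

- **(T1)** If $\log\mathbb Ee^{\theta Y}\le\theta^2V$ for $|\theta|\le1/B$, then $\|Y\|_p\le c(\sqrt{pV}+pB)$ for $p\ge1$ (Boucheron et al., 2013, Section 2.4). For any $Y$, Markov's inequality gives $\mathbb P(|Y|>e\|Y\|_p)\le e^{-p}$.
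- **(T2)** Suppose the increments of a martingale have predictable bounds $B_k$. For $a>0$ and $p\ge1$,
$$\mathbb P\big(|M_K|>cpa,\ \langle M\rangle_K\le a^2,\ \max_kB_k\le a\big)\le2e^{-p}.$$
This is Freedman's (1975) inequality, applied after deleting the increments with $B_k>a$.
- **(T3)** A Hilbert-valued martingale with increments bounded by $B$ satisfies $\|M_K\|_p\le c(\sqrt p\,\|\langle M\rangle_K^{1/2}\|_p+pB)$ for $p\ge2$ (Pinelis, 1994, Theorem 4.1).
- **(T4)** We have $\mathsf d_K(\mathcal N(0,1),\mathcal N(0,s^2))\le c|s^2-1|$. The reverse inequality holds up to a constant when $1/2\le s^2\le2$.

### A.1 A comparison inequality

Fix a Markov policy $\bar\pi$, started from a fixed law at a fixed step, and fix $w>0$. A *$w$-patched model* is built forward in time. For each cell $x$ of step $h$, an $\mathcal F_h$-measurable rule either *keeps* the cell and sets $\tilde P_x=\hat P_x$, or *patches* it and sets $\tilde P_x=P_x$. A kept cell must satisfy
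$$N(x)\ge1\qquad\text{and}\qquad\tilde d(x)\le wN(x).$$
Here $\tilde d(x)$ is the probability that $\bar\pi$ visits $x$ in the patched model; it is $\mathcal F_h$-measurable. Write $\tilde{\mathbb E}$ for expectation over a path of this model, with the data held fixed.

**Lemma A.1.** For every bounded function $f$ of the path,
$$\mathbb E\exp(\tilde{\mathbb E}f/w)\le(\mathbb E_{\bar\pi}e^f)^{1/w}.$$
Consequently, $\mathbb E\tilde{\mathbb E}f=\mathbb E_{\bar\pi}f$ and $\operatorname{Var}(\tilde{\mathbb E}f)\le w\operatorname{Var}_{\bar\pi}f$.

*Proof.* Let $F_h=\log\mathbb E_{\bar\pi}[e^f\mid\text{path up to }x_h]$, defined by integration against the true kernels, and let $F_H=f$. The variable $Y_h=\tilde{\mathbb E}F_h$ is $\mathcal F_h$-measurable. By Jensen's inequality, its initial value is at most $\log\mathbb E_{\bar\pi}e^f$.

Fix $x_h=x$ and $y_h=y$. Let $\phi_x(y)$ be the average of $F_{h+1}-F_h$ over the next action (or stop) and over the patched law of the earlier path given $x_h=x$. The function $\phi_x$ is $\mathcal F_h$-measurable, and Jensen's inequality gives $\int e^{\phi_x}dP_x\le1$. Stopped paths contribute no increment, so
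$$Y_{h+1}-Y_h=\sum_{x\text{ of step }h}\tilde d(x)\int\phi_x\,d\tilde P_x .$$

A patched cell contributes a nonpositive amount. After division by $w$, each outcome $y$ at a kept cell contributes $\lambda\phi_x(y)$, where $\lambda=\tilde d(x)/(wN(x))\le1$. By concavity, $\int e^{\lambda\phi_x}dP_x\le1$. The outcomes are independent given $\mathcal F_h$, so
$$\mathbb E[e^{(Y_{h+1}-Y_h)/w}\mid\mathcal F_h]\le1.$$
Iterating proves the first claim. For the other two, apply it to $\theta(f-\mathbb E_{\bar\pi}f)$ and expand both sides to second order at $\theta=0$. ∎

Call $X\ge0$ *sub-Poisson$(\lambda)$* if $\log\mathbb Ee^{\theta X}\le\lambda(e^\theta-1)$ for all real $\theta$.

**Lemma A.2.** Let $X$ be sub-Poisson$(\lambda)$ with $\lambda>0$, and put $Z=(X-\lambda)^2/(X+\lambda)$. For $p\ge1$,
$$\mathbb P(X<\lambda/2)\le e^{-\lambda/8},\qquad\|Z\|_p\le cp,\qquad\mathbb E[(X+\lambda)Z^p]\le(cp)^p\lambda .$$

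*Proof.* The Poisson Chernoff bounds give the first claim, and also
$$\mathbb P(|X-\lambda|>u)\le2\exp\{-u^2/(2\lambda+2u/3)\}.$$
The event $Z>z$ forces $|X-\lambda|>\max(\sqrt{\lambda z},z)$. Hence $\mathbb P(Z>z)\le2e^{-3z/8}$, which gives the second claim.

For $\lambda\ge1$, the third claim follows from Cauchy–Schwarz and $\|X+\lambda\|_2\le3\lambda$. For $\lambda<1$, use $Z^p\le(X+1)^p\le(cp)^pe^{X/2}$ and
$$\mathbb E(X+\lambda)e^{X/2}\le\mathbb E(e^X-1)+\lambda\mathbb Ee^X\le c\lambda.\qquad∎$$

**The standard patched model.** Take $\bar\pi=\pi$ and $w=8\omega$. Keep $x\in\mathcal X$ exactly when $N(x)\ge\bar n(x)/2$ and $\tilde d(x)\le w\bar n(x)/2$. Almost surely, paths of this model stay in $\mathcal X$. Unless stated otherwise, tildes now refer to this model.

The count $N(x)$ is a sum of independent indicators, so it is sub-Poisson$(\bar n(x))$. By Lemma A.1, $\tilde d(x)/w$ is sub-Poisson$(d(x)/w)$, and $d(x)/w\le\bar n(x)/8$. Therefore
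$$\mathbb P\big(\tilde d(x)>w\bar n(x)/2\big)\le\exp\{-\bar n(x)/2+(e-1)\bar n(x)/8\}\le e^{-\bar n(x)/4}.$$
Let $\mathcal G$ be the event that every cell of $\mathcal X$ is kept. On $\mathcal G$, the patched and empirical path laws agree. A union bound gives
$$\mathbb P(\mathcal G^c)\le2|\mathcal X|e^{-m/8}.\tag{1}$$

### A.2 Proof of Theorem 3.1

Here $w=8/n$. Put $W=(G-v)/\sigma_\pi$ and $s^2=\tilde{\mathbb E}W^2-(\tilde{\mathbb E}W)^2$. Lemma A.1 gives
$$\mathbb E|s^2-1|\le\sqrt{8\kappa/n}+8/n,\qquad\mathbb E\tilde{\mathbb E}|W|^3=\mathbb E_\pi|W|^3\le\sqrt\kappa .$$
On $\mathcal G\cap\{s^2\ge1/2\}$, apply the classical Berry–Esseen theorem to both the observed and the regenerated returns. With (T4), this gives
$$\Delta_{\rm MC}\le cn^{-1/2}\big(\mathbb E_\pi|W|^3+\tilde{\mathbb E}|W|^3\big)+c|s^2-1|.$$
Take expectations, and use (1) and $\mathbb P(s^2<1/2)\le2\mathbb E|s^2-1|$. ∎

### A.3 Concentration of the conditional variance

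In Sections A.3 and A.4, $m\ge1$ may be any lower bound for $\bar n$ on $\mathcal X$.

Let $\Gamma=\sum_tg(x_t)$ with $g\ge0$, computed along either a target path or a record. Let $K$ be $\|g\|_\pi$ or $\|g\|_{\mathcal D}$, respectively. Expanding $\Gamma^k$ over ordered times and conditioning successively gives the Kac–Khas'minskii bound $\mathbb E\Gamma^k\le k!K^{k-1}\mathbb E\Gamma$. Hence $\|\Gamma\|_p\le cpK$, and
$$\mathbb Ee^{\theta\Gamma}-1\le(\theta+2\theta^2K)\,\mathbb E\Gamma\qquad\text{for }|\theta|\le1/(2K).\tag{2}$$
Lemma A.1 and (T1) now give
$$\|\tilde d[g]-d[g]\|_p\le c\Big(\sqrt{p\omega\|g\|_\pi d[g]}+p\omega\|g\|_\pi\Big).\tag{3}$$

Call a random function $N'\ge0$ on $\mathcal X$ *admissible* if, for all real functions $g$ on $\mathcal X$,
$$\log\mathbb Ee^{N'[g]/8}\le\frac18\sum_{i=1}^n\Big(\mathbb Ee^{\sum_tg(x_t^i)}-1\Big).$$
The counts $N$ are admissible by independence and Jensen's inequality. If $N'$ is admissible, then $N'(x)/8$ is sub-Poisson$(\bar n(x)/8)$. For $g\ge0$, (2) and (T1) also give
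$$\|N'[g]-\bar n[g]\|_p\le cp\Big(\sqrt{\|g\|_{\mathcal D}\,\bar n[g]}+\|g\|_{\mathcal D}\Big).\tag{4}$$

Given functions $g,g'\ge0$ with $\sigma^2\le g+g'$ on $\mathcal X$, define
$$\eta=\omega\Big\{R+\|g\|_{\mathcal D}^{1/2}+\Big(\sum_x\frac{g(x)}{\bar n(x)}\Big)^{1/2}\Big\}+\Big(\frac{\omega\,d[g']}m\Big)^{1/2}.\tag{5}$$
The freedom to split $\sigma^2$ in this way will be needed for the empirical MDP.

**Lemma A.3.** Let $N'$ be admissible and let $J:\mathcal X\to[0,1]$ be deterministic. Put
$$U=\sum_x\frac{J\tilde d^{\,2}\sigma^2}{N'},\qquad u=\sum_x\frac{Jd^2\sigma^2}{\bar n}.$$
Then, for $p\ge1$,
$$\big\|(U-u)\mathbf 1\{N'\ge\bar n/2\text{ on }\mathcal X\}\big\|_p\le c\big(p\eta\sqrt u+p^2\eta^2\big).$$

*Proof.* By decreasing $g$ and $g'$, we may assume that $\sigma^2=g+g'$. With $\omega_x=d(x)/\bar n(x)$, we have the identity
$$U-u=2\sum_xJ\omega_x\sigma^2(\tilde d-d)-\sum_xJ\omega_x^2\sigma^2(N'-\bar n)+\sum_xJ\sigma^2\frac{(\tilde d-\omega_xN')^2}{N'}.$$

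*First sum.* The function $J\omega_x\sigma^2$ has $d$-integral $u$ and $\|\cdot\|_\pi$-norm at most $\omega R^2$. By (3), the sum has $L^p$ norm at most $cp(\eta\sqrt u+\eta^2)$.

*Second sum.* The part containing $g$ obeys the same bound by (4). For the part containing $g'$, use Minkowski's inequality and $\|N'(x)-\bar n(x)\|_p\le cp\sqrt{\bar n(x)}$. Its norm is at most
$$\frac{cp}{\sqrt m}\sum_xJ\bar n\omega_x^2g'\le\frac{cp}{\sqrt m}\min\{u,\omega d[g']\}\le cp\eta\sqrt u .$$

*Third sum.* Put $k=J\sigma^2/\bar n$. When $N'\ge\bar n/2$, the sum is nonnegative and at most
$$4\sum_xk(\tilde d-d)^2+6\sum_xJ\omega_x^2\sigma^2\frac{(N'-\bar n)^2}{N'+\bar n}.$$
By Lemma A.2, the last term has norm at most $cp\,\omega d[k]$.

For the other term, write $(\tilde d-d)^2=w(\tilde d+d)Z_x$, where $Z_x$ is the variable of Lemma A.2 for $\tilde d(x)/w$. Put $Y=\tilde d[k]+d[k]$. Hölder's inequality over cells, followed by Cauchy–Schwarz and Lemma A.2, gives
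$$\mathbb E\Big(\sum_xk(\tilde d+d)Z_x\Big)^p\le\big(\mathbb EY^{2p-1}\big)^{1/2}\Big(\sum_xk\,\mathbb E(\tilde d+d)Z_x^{2p}\Big)^{1/2}\le(cp)^p\big(d[k]\,\mathbb EY^{2p-1}\big)^{1/2}.$$
By (3), $\|Y\|_{2p}\le c(d[k]+p\omega R^2)$. The third sum therefore has norm at most $c(p\,\omega d[k]+p^2\omega^2R^2)$. Finally, Cauchy–Schwarz gives
$$\omega d[k]\le\omega\Big(\sum_xg/\bar n\Big)^{1/2}\sqrt u+\frac{\omega d[g']}m\le\eta\sqrt u+\eta^2.\qquad∎$$

### A.4 Normal approximation of the Plug-in estimator

**Lemma A.4.** Let $(M_k)_{k\le K}$ be a martingale with increments bounded by $\alpha\le1/12$. Put $a_j=2^{-j}$, and let $\ell$ be the first index with $a_\ell<12\alpha$. Suppose that stopping times $0=k_0\le\dots\le k_\ell\le K$ satisfy
$$\mathbb P\big(|\langle M\rangle_K-\langle M\rangle_{k_j}-a_j^2|>\alpha a_j\big)\le\beta\qquad(0\le j\le\ell).$$
Then $\sup_t|\mathbb P(M_K\le t)-\Phi(t)|\le c(\alpha+\beta)\log(1/\alpha)$.

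*Proof.* Put $X_j=M_{k_j}$, $F_j(t)=\mathbb E\Phi((t-X_j)/a_j)$ and $D_j=\|F_j-\Phi\|_\infty$. Then $D_0=0$, and $F_j$ is the distribution function of $X_j+a_jZ$ for an independent standard normal $Z$. It follows that $\mathbb P(|X_j-t|\le a_j)\le c(a_j+D_j)$ for every $t$. With $\rho(z)=1/(1+z^2)$, summing over intervals gives
$$\chi_j:=\sup_t\mathbb E\rho\big((t-X_j)/a_j\big)\le c(a_j+D_j).\tag{6}$$

Fix $j<\ell$ and $t$, and write $a=a_j$. Run the martingale from $k_j$ to $k_{j+1}$, but stop before any increment that would take $W_k=\langle M\rangle_k-\langle M\rangle_{k_j}$ above $7a^2/8$. Outside an event of probability $2\beta$,
$$|W_{k_{j+1}}-3a^2/4|\le3\alpha a/2\le a^2/8,\tag{7}$$
and then no early stop occurs.

Let $\psi(z,b)=\Phi((t-z)/\sqrt b)$, so that $\partial_b\psi=\frac12\partial_z^2\psi$. For $a^2/8\le b\le a^2$ and $l=2,3,4$,
$$|\partial_z^l\psi(z,b)|\le ca^{-l}\rho((t-z)/a).$$
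Let $v_k\le\alpha^2$ be the conditional variance of the $k$th increment. Expand the $k$th increment of $\psi(M_k,a^2-W_k)$ to second order in $z$ and first order in $b$. Since $W_k$ is predictable, the heat equation cancels the leading terms in conditional expectation. The remainder is at most $c\alpha v_ka^{-3}\rho((t-M_{k-1})/a)$ in absolute value.

Sum these bounds, using $\sum_kv_k\le a^2$. Then use (7) to replace the final second argument of $\psi$ by $a^2/4$. We obtain
$$|F_{j+1}(t)-F_j(t)|\le\frac{c\alpha}a\,\mathbb E\max_k\rho\big((t-M_k)/a\big)+2\beta,$$
where the maximum is over the stopped run. The inequality $\rho(z+z')\le2\rho(z)(1+z'^2)$ and Doob's inequality, conditional on time $k_j$, bound this expectation by $c\chi_j$. By (6),
$$D_{j+1}\le(1+c\alpha/a_j)D_j+c(\alpha+\beta).$$
Since $\sum_{j<\ell}\alpha/a_j\le1$, it follows that $D_\ell\le c\ell(\alpha+\beta)$.

After $k_\ell$, stop the martingale before its additional variation exceeds $2a_\ell^2$. This changes it with probability at most $\beta$. By Chebyshev's inequality, the conditional probability that the stopped remainder has modulus at least $|t-X_\ell|$ is at most $c\rho((t-X_\ell)/a_\ell)$. The same is true of $a_\ell Z$. Hence
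$$|\mathbb P(M_K\le t)-F_\ell(t)|\le c\chi_\ell+\beta.$$
Conclude using (6), $a_\ell<12\alpha$ and $\ell\le c\log(1/\alpha)$. ∎

**Lemma A.5.** Suppose that $\tau>0$ and $m\ge16\log(2|\mathcal X|)$. Let $\eta$ be as in (5), and let $\max\{\eta/\tau,1/m\}\le\theta\le1$. Then
$$\mathsf d_K(\mathbb G,\mathcal N(0,\tau^2))\le c\,\theta\,(3+\log(1/\theta))^2.$$

*Proof.* Let $\tilde v$ be the value in the standard patched model. Let $y_{x,1},\dots,y_{x,N(x)}$ be the outcomes at $x$, in the order of their records. Subtracting the Bellman equations of the two models gives
$$\tilde v-v=\sum_{x\text{ kept}}\frac{\tilde d(x)}{N(x)}\sum_{i=1}^{N(x)}\zeta(x,y_{x,i}).$$

Order the cells by step, and give each cell $n+1$ slots. The first slot reveals $\mathcal F_h$, and the others reveal the cell's outcomes one at a time. Unused slots have zero increment. Then $(\tilde v-v)/\tau$ is the final value of a martingale $M$ with increments at most $wR/\tau\le8\theta$.

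For each $j$, choose a cell $x_j$ and a number $f_j\in[0,1]$ with the following property. The function $J$ that equals $0$ before $x_j$, $1-f_j$ at $x_j$ and $1$ after $x_j$ has $u=a_j^2\tau^2$ in Lemma A.3. For $j=0$, take the first cell and $f_0=0$.

Let $k_j$ be the first slot of $x_j$ at which $\lfloor f_jN(x_j)\rfloor$ of its outcomes have been revealed. These are ordered stopping times. On $\mathcal G$, the remaining variation $\langle M\rangle_K-\langle M\rangle_{k_j}$ equals $U/\tau^2$, with $N'=N$, up to a rounding error of at most $64\theta^2$.

Take $p=3+\log(1/\theta)$. By (1), $\mathbb P(\mathcal G^c)\le e^{-m/16}\le c\theta$. Lemma A.3 and (T1) show that, outside an event of probability $c\theta$,
$$|\langle M\rangle_K-\langle M\rangle_{k_j}-a_j^2|\le c(p\theta a_j+p^2\theta^2).$$
Let $\alpha$ be a sufficiently large constant multiple of $p\theta$. If $\alpha>1/12$, the claim is trivial. Otherwise $a_j\ge6\alpha$ for $j\le\ell$, so the right side is at most $\alpha a_j$. Apply Lemma A.4 with $\beta=c\theta$, and recall that $\hat v=\tilde v$ on $\mathcal G$. ∎

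### A.5 Proof of Theorem 3.2

We will apply Lemma A.5 to both the true and the empirical MDP. The next lemma transfers the noise levels from the first to the second.

**Lemma A.6.** Let $\bar\pi$ be a Markov policy whose reachable cells all have $\bar n\ge m$. Let $|z(x,y)|\le B$ and
$$Z_h=\max_{k\ge h}\Big|\sum_{t=h}^kz(x_t,y_t)\Big|.$$
Suppose that $\mathbb E_{\bar\pi}[Z_h\mid x_h=x]\le B$ for all reachable $x$. Then, with probability at least $1-2HSAe^{-m/8}$, we have $\hat{\mathbb E}_{\bar\pi}[Z_h^2\mid x_h=x]\le cB^2$ for all such $x$.

*Proof.* We use the John–Nirenberg argument. From any reachable cell, the partial sums exceed $2B$ in modulus with probability at most $1/2$. When they first do so, their modulus is at most $3B$. Restarting at the next step and iterating gives
$$\mathbb P_{\bar\pi}(Z_h>3Bj\mid x_h=x)\le2^{-j}.$$
Thus $\mathbb E_{\bar\pi}[e^{Z_h/(c_1B)}\mid x_h=x]\le2$ for an absolute constant $c_1\ge1$.

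Start $\bar\pi$ at $x$ and keep exactly the cells with $N\ge m/2$. This is a $(2/m)$-patched model. Lemma A.1 gives
$$\mathbb P(\tilde{\mathbb E}Z_h>2c_1B)\le2^{m/2}e^{-m}\le e^{-m/2}.$$
Take a union bound over starting cells and over the events $N(x)<m/2$. With the stated probability, $\hat{\mathbb E}_{\bar\pi}[Z_h\mid x_h=x]\le2c_1B$ for all reachable $x$. The first paragraph, applied in $\widehat{\mathcal M}$, then bounds the second moments. ∎

We may assume that $\varepsilon$ is below a small absolute constant, since the theorem is otherwise trivial. From $\tau^2\le\omega d[\sigma^2]\le\omega R^2$ and $\omega\le1/m$, we get
$$1/m\le\varepsilon_1^2\le\varepsilon,\qquad\omega R\le\varepsilon\tau.\tag{8}$$
In (5), take $(g,g')=(0,\sigma^2)$ if $\varepsilon=\varepsilon_1$, and $(g,g')=(\sigma^2,0)$ otherwise. In both cases $\eta\le2\varepsilon\tau$. Lemma A.5 then proves the first assertion of the theorem.

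**Step 1: the regenerated data.** In every scheme, $\bar n^*(x)$ is $\mathcal F_h$-measurable for a cell $x$ of step $h$. We construct an admissible $N'$ that equals $\bar n^*$ with high probability.

- Under MB3, take $N'=N$.
- Under MB1, build the standard patched model for $\mu$, for which $w=8/n$, and take $N'=n\tilde d^\mu$. This is admissible by Lemma A.1. It equals $\bar n^*$ unless a reachable cell is patched.
- Under MB2, regard $(h,s)$ as the cell and $(a,r,s')$ as the outcome. The empirical model of this one-action process is exactly $(\widehat{\mathcal M},\hat\mu)$. Lemmas A.1 and A.6 apply to it unchanged, since they use only that the outcome specifies the next state. Define $N'$ from its standard patched model as for MB1.

Let $\mathcal E$ be the event on which the following statements hold.

1. The event $\mathcal G$ occurs, and $\bar n^*=N'\ge\bar n/2$ on $\mathcal X$. Under MB1 and MB2, every cell reachable by $\mu$ is visited.
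2. The conclusion of Lemma A.6 holds for $\pi$ with $z=\zeta$, $B=2R$, and with $z=\sigma^2$, $B=R^2$. The hypothesis for $z=\zeta$ follows from Doob's inequality.
3. Under MB1 and MB2, that conclusion holds for the behavior process with $z=\zeta^2$ and $B=R^2+R_\mu^2$.

By (1), Lemmas A.2 and A.6, and Assumption 3.1,
$$\mathbb P(\mathcal E^c)\le cHSAe^{-m/64}\le ce^{-m/128}\le c\varepsilon.$$
Below, *typically* means on $\mathcal E$ and outside a further event of probability $c\varepsilon$. We use (T1) and (T2) with $p=L$, and $w=8\omega$.

On $\mathcal E$, the data $\mathcal D^*$ satisfy Assumption 2.1 in $\widehat{\mathcal M}$, conditionally on $\mathcal D$. Under MB3, each draw is its own record. The target support in $\widehat{\mathcal M}$ lies in $\mathcal X$, and the parameters satisfy
$$\bar n^*\ge m/2\ \text{ on }\mathcal X,\qquad\max_{\mathcal X}\hat d/\bar n^*\le w,\qquad\hat R\le cR.\tag{9}$$

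To check the last bound, write $\zeta_t=\zeta(x_t,y_t)$. Then $(\hat Q-Q)(x)=\hat{\mathbb E}_\pi[\sum_{t\ge h}\zeta_t\mid x_h=x]$, which has modulus at most $cR$. Hence the empirical residual
$$\hat\zeta(x,y)=\zeta(x,y)+(\hat V-V)_{h+1}(s')-(\hat Q-Q)(x)\tag{10}$$
is bounded by $cR$. In $\widehat{\mathcal M}$, the $\hat\zeta_t$ are the increments, at the outcome draws, of the Doob martingale of $\sum_{t\ge h}\zeta_t$. Their total variance is therefore at most $\hat{\mathbb E}_\pi[(\sum_{t\ge h}\zeta_t)^2\mid x_h=x]\le cR^2$.

**Step 2: the variance.** Write $\tilde P_xf=\int f\,d\tilde P_x$, and let $\widetilde{\operatorname{Var}}_x$ and $\widetilde{\operatorname{Cov}}_x$ refer to $\tilde P_x$. Define
$$\bar\zeta(x)=\tilde P_x\zeta,\qquad 
\Psi(x,y)=\tilde{\mathbb E}\Big[\sum_{t>h}\bar\zeta(x_t)\,\Big|\,s_{h+1}=s'\Big],\qquad
\gamma=\min\Big\{w,\frac{\tilde d}{\max(\bar n^*,\bar n/2)}\Big\}.$$
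The weight $\gamma(x)$ is $\mathcal F_h$-measurable. On $\mathcal E$, we have $\gamma=\hat d/\bar n^*$ and $\Psi=(\hat V-V)_{h+1}(s')$. By (10), on $\mathcal E$,
$$\hat\tau^2=I_1+I_2-I_3+I_4+2I_5,$$
where
$$I_1=\sum_x\tilde d\gamma\sigma^2,\qquad I_2=\sum_x\tilde d\gamma(\tilde P_x\zeta^2-\sigma^2),\qquad I_3=\sum_x\tilde d\gamma\bar\zeta^2,$$
$$I_4=\sum_x\tilde d\gamma\,\widetilde{\operatorname{Var}}_x\Psi,\qquad I_5=\sum_x\tilde d\gamma\,\widetilde{\operatorname{Cov}}_x(\zeta,\Psi).$$

*The term $I_1$.* Lemma A.3 with $J=1$ shows that typically $|I_1-\tau^2|\le cL\varepsilon\tau^2$.

*The term $I_2$.* This is a martingale in the slot filtration of Lemma A.5. Its increments are at most $w^2R^2$, and its variation is at most $w^2R^2I_1$. By (T2) and (8), typically $|I_2|\le cL\varepsilon\tau^2$. In particular, typically $I_1+I_2\le2\tau^2$.

*The terms $I_3$ and $I_4$.* We have $I_3\le w\tilde{\mathbb E}\sum_t\bar\zeta(x_t)^2$ and $I_4\le w\Xi$, where the law of total variance gives
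$$\Xi:=\sum_x\tilde d\,\widetilde{\operatorname{Var}}_x\Psi\le\tilde{\mathbb E}\Big(\sum_t\bar\zeta(x_t)\Big)^2.$$

Generate the data and one path of the patched model together. At each step, first reveal all cells, then the data outcomes one at a time, and finally the outcome of the path. Given the joint past, the data outcomes at the path's current cell are independent with law $P_{x_t}$.

Thus the scalar $\sum_t\bar\zeta(x_t)$ and the Euclidean vector $(\bar\zeta(x_t))_t$ are both final values of martingales. Their increments are at most $2R/m$, and their variations are at most $(2/m)\sum_t\sigma^2(x_t)$.

By Lemma A.1, the path is marginally a true $\pi$-path, so $\|\sum_t\sigma^2(x_t)\|_p\le cpR^2$. By (T3), both martingales have $L^{2p}$ norm at most $cpR/\sqrt m$. Jensen's inequality and (T1) then show that typically
$$\tilde{\mathbb E}\sum_t\bar\zeta(x_t)^2+\Xi\le cL^2R^2/m.\tag{11}$$
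Hence typically $I_3+I_4\le cL^2\varepsilon_1^2\tau^2\le cL^2\varepsilon\tau^2$.

*The term $I_5$.* Put $K_t=\sum_{h<t}\gamma(x_h)(\zeta_h-\bar\zeta(x_h))$. With the data fixed, this is a martingale along the patched path, and $\tilde{\mathbb E}K_H^2\le w(I_1+I_2)$. Exchanging the order of summation gives
$$I_5=\tilde{\mathbb E}\sum_tK_t\bar\zeta(x_t)=\sum_xk(x)\bar\zeta(x),\qquad k(x)=\tilde{\mathbb E}[K_t\mathbf 1\{x_t=x\}],$$
where $t$ is the step of $x$. The coefficient $k(x)$ is $\mathcal F_t$-measurable, so $I_5$ is a martingale in the data.

By Cauchy–Schwarz, $k(x)^2\le\tilde d(x)\tilde{\mathbb E}[K_t^2\mathbf 1\{x_t=x\}]$. The variation of $I_5$ is therefore at most $w\tilde{\mathbb E}\sum_tK_t^2\sigma^2(x_t)$. Bound $K_t^2$ by its running maximum, write that maximum as the sum of its increments, and condition at the time of each increment. Property 2 of $\mathcal E$ and Doob's inequality give, typically,
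$$w\tilde{\mathbb E}\sum_tK_t^2\sigma^2(x_t)\le cwR^2\,\tilde{\mathbb E}\max_tK_t^2\le cw^2R^2\tau^2 .$$
At a kept cell, the predictable increment bound is $R|k(x)|/N(x)\le R(w\tilde{\mathbb E}K_H^2)^{1/2}$, which is typically at most $cwR\tau$. By (T2) and (8), typically $|I_5|\le cL\varepsilon\tau^2$.

Combining the five terms, typically
$$|\hat\tau^2/\tau^2-1|\le c\varepsilon L^2.\tag{12}$$

**Step 3: normal approximation of the bootstrap law.** Let $\eta^*$ be (5) for $(\widehat{\mathcal M},\mathcal D^*)$, with $m/2$ as the lower bound on the expected counts. We show that typically $\eta^*\le cL\varepsilon\tau$ for a suitable split.

If $\varepsilon=\varepsilon_1$, take $g=0$ and $g'=\hat\sigma^2$. Then (9) gives $\eta^*\le c\varepsilon\tau$.

If $\varepsilon=\varepsilon_2$, take $g=2\hat P_x\zeta^2$ and $g'=2\widehat{\operatorname{Var}}_x\Psi$ on the empirical target support. By (10), $\hat\sigma^2\le g+g'$. Three quantities remain to be bounded.

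First, $\|g\|_{\mathcal D^*}\le c(R^2+R_\mu^2)$ on $\mathcal E$. Under MB1 this is property 3. Under MB2, property 3 applies from the next state onward, and the current cell adds at most $2R^2$. Under MB3, each record contains only one cell.

Second, $\sum_xg/\bar n^*\le4\sum_x\tilde P_x\zeta^2/\bar n$ on $\mathcal E$. The difference $\sum_x\tilde P_x\zeta^2/\bar n-T^2$ is a martingale with increments at most $2R^2/m^2$ and variation at most $2R^2T^2/m^2$. Since $L\le m$ by (8), (T2) gives typically $\sum_xg/\bar n^*\le c(T^2+R^2)$.

Third, $\hat d[g']=2\Xi$ on $\mathcal E$. By (11) and (8), typically
$$(w\hat d[g']/m)^{1/2}\le cL\varepsilon_1\tau/\sqrt m\le cL\varepsilon\tau.$$

These bounds prove the claim about $\eta^*$. By (12), typically $\hat\tau\ge\tau/2$. Lemma A.5, applied conditionally on $\mathcal D$ with $\theta=cL\varepsilon$, gives
$$\mathsf d_K(\mathbb G^*,\mathcal N(0,\hat\tau^2))\le c\varepsilon L^3.$$
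With (12) and (T4), we conclude that typically
$$\mathsf d_K(\mathbb G^*,\mathcal N(0,\tau^2))\le c\varepsilon L^3.\tag{13}$$
The triangle inequality completes the proof. ∎

### A.6 Proofs of the corollaries

*Proof of Corollary 3.1.* On the event (13), $|\Phi(q_\alpha/\tau)-\alpha|\le c\varepsilon L^3$ for all $\alpha\in(0,1)$. The interval covers $v$ exactly when
$$\Phi(q_{\delta/2}/\tau)\le\Phi((\hat v-v)/\tau)\le\Phi(q_{1-\delta/2}/\tau).$$
By Theorem 3.2, the middle variable is within $c\varepsilon L^2$ of the uniform law in Kolmogorov distance. Replacing the random endpoints by their deterministic upper and lower bounds proves the claim. ∎

*Proof of Corollary 3.2.* Let $f\ge0$ be the reward collected from the first cell outside $\mathcal K$ onward. Then $\hat v-\hat v'=\hat{\mathbb E}_\pi f\ge0$. Ending a path early can only decrease $f$. Hence $\hat{\mathbb E}_\pi f\le\tilde{\mathbb E}f$ for the $1$-patched model that keeps all visited cells. Lemma A.1 gives $\mathbb E|\hat v-\hat v'|\le v-v'$. The same argument in $\widehat{\mathcal M}$ gives
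$$\mathbb E\big[|\hat v^*-\hat v'^*|\,\big|\,\mathcal D\big]\le\hat v-\hat v'.$$

If $\mathbb E|X-X'|\le b$, the Kolmogorov distances of $X$ and $X'$ from $\mathcal N(0,\tau'^2)$ differ by at most $c\sqrt{b/\tau'}$. This follows from Markov's inequality at level $\sqrt{b\tau'}$ and the bound on the normal density.

Apply this to the sampling errors with $b=2(v-v')$, and conditionally to the bootstrap errors with $b=2(\hat v-\hat v')$. Theorem 3.2 for $\pi'$ and Jensen's inequality finish the proof. ∎

### A.7 Proof of Theorem 4.1

*Part 1.* Take $\theta_0=1/4$ and $\theta_1=1/4+K/\sqrt n$. By the classical Berry–Esseen theorem and (T4), the two error laws are at distance at least $(K/c-c)/\sqrt n$. Fix an absolute $K$ for which this exceeds $1/\sqrt n$.

The two data laws have Kullback–Leibler divergence at most $cK^2$. By the Bretagnolle–Huber inequality, their total variation distance is at most $1-\frac12e^{-cK^2}$. Le Cam's two-point bound gives the claim.

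*Part 2.* First allow arbitrary rewards in $[0,1]$, with variances $\sigma_s^2$ whose average $\bar\sigma^2$ is at least $1/8$. Suppose all counts $N_s$ are at least $m/2$. Given the counts, $\hat v-v$ is then a sum of independent centered terms bounded by $2/n$. Its variance is
$$U=\frac1{S^2}\sum_s\frac{\sigma_s^2}{\max(N_s,m/2)}.$$

We have $\mathbb EU=\lambda\bar\sigma^2/S$, where $\lambda=\mathbb E[1/\max(N_1,m/2)]\in[2/(3m),2/m]$. Changing one record changes $U$ by at most $c/n^2$, so Efron–Stein gives $\operatorname{Var}U\le c/n^3$. By the Berry–Esseen theorem and (T4), the error law is within $c/\sqrt n+Se^{-m/8}$ of $\mathcal N(0,\lambda\bar\sigma^2/S)$.

Apply this to the true and the empirical model, which have the same $\lambda$. Their average variances are $1/4$ and $(1-Z)/4$, where
$$Z=\frac4S\sum_s\Big(\hat Q_s-\frac12\Big)^2,\qquad\mathbb EZ=\mathbb E\frac1{\max(N_1,1)}\ge\frac1{m+1}.$$
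The Chernoff and Hoeffding inequalities give $\mathbb P(Z>1/2)\le3Se^{-m/16}$. Using the lower bound in (T4) on $\{Z\le1/2\}$, we obtain
$$\mathbb E\Delta\ge\frac1{c_1m}-\frac{c_1}{\sqrt n}-c_1e^{-m/20}$$
for an absolute constant $c_1$. The condition $m\le\sqrt n/c$ forces $S\ge c^2$, and hence $m\ge128\log(2c^2)$. For large $c$, the first term dominates.

*Part 3.* In the wide environment, a state is unvisited with probability $\vartheta=(1-1/S)^n\sim e^{-m}\ge S^{-1/5}$. Therefore
$$\mathbb E\hat v=(1-\vartheta)/2,\qquad\mathbb E[\hat v^*\mid\mathcal D]=(1-\vartheta)\hat v.$$
Changing one record changes either estimate by at most $2/S$. Thus $\operatorname{Var}\hat v$ and $\operatorname{Var}(\hat v^*\mid\mathcal D)$ are both at most $2m/S$.

It follows that $\mathbb G$ concentrates around $-\vartheta/2$ on the scale $\sqrt{m/S}$. On the same scale, $\mathbb G^*$ concentrates in probability around $-\vartheta(1-\vartheta)/2$. The gap $\vartheta^2/2$ is of larger order than $\sqrt{m/S}$, so $\Delta\to1$ in probability.

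In the long environment, $n\le\log H$, so $H2^{-n}\to\infty$. With probability $1-(1-2^{-n})^H\to1$, the first action is never logged at some step. On this event, $\hat v=\hat v^*=0$. Hence $\mathbb G^*$ is a point mass at $0$ with probability tending to one, while $\mathbb G(\{-1/2\})\to1$. ∎
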